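\documentclass[aps,pra,onecolumn,notitlepage,floatfix]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\begin{document}

\title{Projection Gap and Quantum Central Limit Theorem in Max-Relative Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the iterated beam-splitter convolution of an $n$-qudit state. The local dimension is a fixed prime $d\ge7$, on which our constants depend. We define the ``projection gap,'' which measures how strongly a state concentrates on stabilizer codes smaller than the support of its mean state. For zero-mean states we prove a central limit theorem in max-relative entropy, with an exponential rate proportional to this gap. The prefactor is at most linear in $n$, whereas the prefactor in the magic-gap bounds can be exponential in $n$. For every zero-mean state, the projection gap determines the number of copies needed for convergence in max-relative entropy, up to a factor $O(\log 2n)$. For every state and every $N\ge1$, we determine the min-entropy after $N$ convolutions up to a constant factor. We also show that the $L_2$ convergence of a zero-mean state follows that of its slowest stabilizer measurement, up to a constant factor and a delay of $O(\log 2n)$ steps. The proofs use the polynomial Freiman--Ruzsa theorem.
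\end{abstract}

\maketitle

\section{Introduction}

Mixing many copies of a quantum state on beam splitters produces a state of a simple form. In continuous-variable systems the limit is Gaussian~\cite{CH71}, and quantitative rates are known~\cite{BDLR21}. For discrete-variable (DV) systems, Bu, Gu, and Jaffe constructed a convolution $\boxtimes$ whose limits are normalized stabilizer projections~\cite{BGJ,BGJb}. Their central limit theorem says that a zero-mean state $\rho$ on $n$ qudits satisfies
\begin{equation}\label{eq:BGJ}
\norm{\boxtimes^N\rho-\M(\rho)}_2\le(1-MG(\rho))^N\norm{\rho-\M(\rho)}_2 .
\end{equation}
Here $\M(\rho)$ is the mean state and $MG(\rho)$ is the magic gap. They later gave entropic versions~\cite[Theorems 15 and 18]{BGJc}. If $R$ is the rank of $\M(\rho)$, their bound on the max-relative entropy reads
\begin{equation}\label{eq:BGJc}
D_\infty(\boxtimes^N\rho\|\M(\rho))\le\log\big(1+(1-MG(\rho))^N R\,\norm{\rho-\M(\rho)}_2\big).
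\end{equation}
More recent work treats quantum channels~\cite{Wang26}, and bounds the growth of von Neumann entropy from above by submodularity~\cite{Goodarzi26}.

The prefactor in \eqref{eq:BGJc} can be exponential in $n$. The same holds for \eqref{eq:BGJ}, once it is divided by the natural scale $\norm{\M(\rho)}_2$. These bounds then require on the order of $n$ convolutions, even when the magic gap is $1/2$. Some states with this gap do need that many, while others need only $O(\log n)$. The magic gap cannot separate the two cases, since it examines one Weyl operator at a time.

Which property of a many-qudit state decides how fast it converges? We show that the answer lies in the weights that the state gives to stabilizer codes of all sizes.

\subsection{Summary of Main Results}

Throughout, $d\ge7$ is prime and both beam-splitter parameters are nonzero. The positive constants $c,C$, and those implied by $\asymp$, depend only on $d$.

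\begin{enumerate}
\item We introduce the \emph{projection gap} $PG(\rho)$ in Definition~\ref{def:PG}. Our main result, Theorem~\ref{thm:CLT}, states that for every zero-mean state and every $N\ge1$,
\[
D_\infty(\boxtimes^N\rho\|\M(\rho))\le 2e^{-c\,PG(\rho)N}\,D_2(\rho\|\M(\rho)).
\]
Here $D_2(\rho\|\M(\rho))\le n\log d$. The $L_2$ form of the theorem contains \eqref{eq:BGJ} as a special case.

\item For every zero-mean state, the number of copies needed to bring $D_2$ or $D_\infty$ down to $1/2$ lies between $1/(4PG(\rho))$ and $C\log(2n)/PG(\rho)$; see Corollary~\ref{cor:time}. Both ends are attained up to constants; see Table~\ref{tab:ex}.

\item We describe the growth of entropy before convergence in Theorem~\ref{thm:growth}. For every state and every $N\ge1$,
\[
H_\infty(\boxtimes^N\rho)\asymp\min_\Pi\big\{\log\Tr\Pi-(N+1)\log\Tr[\rho\Pi]\big\},
\]
where $\Pi$ runs over the stabilizer projections.

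\item We give a form of the central limit theorem that involves no gap, Theorem~\ref{thm:meas}. For a zero-mean state, the $L_2$ distance to the limit after $N+\lceil C\log 2n\rceil$ steps is at most $d^3$ times the largest distance seen in a stabilizer basis after $N$ steps.
\end{enumerate}

These results rest on an estimate for classical random walks, Theorem~\ref{thm:walk}. The closest earlier result that we know is due to Doron and Goodman~\cite[Theorem 1.6]{DG26}. They consider distributions that do not concentrate on affine subspaces. They show that doubling the number of summands improves the collision entropy, and later its deficit, by a constant factor. This gives power laws in the number of summands. Here we need, and prove, linear growth of the entropy and exponential decay of its deficit.

Like Ref.~\cite{DG26}, we use the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners, and Tao~\cite{GGMT1,GGMT2}. We also borrow their method of testing the minimizer of a penalized entropy functional against sums and fibres. Lemma~\ref{lem:decor} uses conditioning to remove correlations, as in~\cite{RT12}, and a pigeonhole argument in the spirit of~\cite{KK10,Schoen11}. The passage from large Fourier coefficients to additive relations follows Shkredov and Bloom~\cite{Shkredov08,Bloom16}. The passage from subspaces of phase space to commuting Weyl operators comes from stabilizer testing~\cite{GNW21,AD25,BDH25}.

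\section{Preliminaries}

Logarithms are natural. All vector spaces are finite-dimensional over $\Z_d$, and a \emph{flat} is an affine subspace. The character group $\widehat W$ of a vector space $W$ is again a vector space, written additively. We write $\E_W$ for the average over $W$. Unnumbered constants may change from line to line.

The R\'enyi entropy of a state or a distribution is $H_\alpha$. The sandwiched R\'enyi relative entropy $D_\alpha$ is nondecreasing in $\alpha$, and $D_\infty(\rho\|\sigma)=\log\min\{\lambda:\rho\le\lambda\sigma\}$. For classical random variables, $H$, $I$, and $D$ denote Shannon entropy, mutual information, and relative entropy.

The Weyl operators $w(x)$ are indexed by the phase space $V^n=\Z_d^{2n}$, with symplectic form $[\cdot,\cdot]$. They satisfy $w(x)w(y)=\xi_d^{2^{-1}[x,y]}w(x+y)$, where $\xi_d=e^{2\pi i/d}$. The characteristic function of a state is $\Xi_\rho(x)=\Tr[\rho w(-x)]$, so that $\rho=d^{-n}\sum_x\Xi_\rho(x)w(x)$.

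\begin{Def}[\bf Convolution, mean state, and magic gap~\cite{BGJ}]
Fix nonzero $s,t\in\Z_d$ with $s^2+t^2=1$. The beam-splitter convolution is the state with $\Xi_{\rho\boxtimes\sigma}(x)=\Xi_\rho(sx)\Xi_\sigma(tx)$. Set $\boxtimes^0\rho=\rho$ and $\boxtimes^{N+1}\rho=(\boxtimes^N\rho)\boxtimes\rho$.

Let $S=\{x:|\Xi_\rho(x)|=1\}$. The mean state $\M(\rho)$ has characteristic function $1_S\Xi_\rho$, and $\rho$ has zero mean if $\Xi_\rho=1$ on $S$. The magic gap is $MG(\rho)=1-\max_{x\notin S}|\Xi_\rho(x)|$, except that $MG(\rho)=0$ if $\rho=\M(\rho)$.
\end{Def}

We abbreviate $\rho_N=\boxtimes^N\rho$ and $b=|\Xi_\rho|^2$. There are nonzero scalars $c_0,\dots,c_N$ with $\Xi_{\rho_N}(x)=\prod_i\Xi_\rho(c_ix)$. H\"older's inequality therefore gives
\begin{equation}\label{eq:holder}
\sum_{x\ne0}|\Xi_{\rho_N}(x)|\le\sum_{x\neq0}b(x)^{(N+1)/2},\qquad
\sum_{x\ne0}|\Xi_{\rho_N}(x)|^2\le\sum_{x\neq0}b(x)^{N+1}.
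\end{equation}

A subspace $L\subset V^n$ is isotropic if the symplectic form vanishes on it. For such an $L$ and for $\chi\in\widehat L$, the operator $\Pi_\chi=\E_{x\in L}\overline{\chi(x)}w(x)$ is a \emph{stabilizer projection}. Its trace is $d^n/|L|$, and $L=0$ gives the identity. The outcome distribution $p_L(\chi)=\Tr[\rho\Pi_\chi]$ has Fourier transform $\Xi_\rho|_L$. A flat $F\subset\widehat L$ consists of the characters with a given restriction to some subspace, so $\sum_{\chi\in F}\Pi_\chi$ is also a stabilizer projection.

The same measurement on $\rho_N$ has outcome $\sum_ic_i\chi_i$, where the $\chi_i$ are independent with law $p_L$. Hence for each stabilizer projection $\Pi$ there is another one, $\Pi'$, with
\begin{equation}\label{eq:stay}
\Tr\Pi'=\Tr\Pi,\qquad \Tr[\rho_N\Pi']\ge\Tr[\rho\Pi]^{N+1}.
\end{equation}
The set $S$ is an isotropic subspace, and $\M(\rho)=P_\rho/R$ for a stabilizer projection $P_\rho$ of rank $R$ that supports $\rho$. Thus
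\begin{equation}\label{eq:D2}
D_2(\rho\|\M(\rho))=\log(R\Tr\rho^2)=\log\big(1+R\norm{\rho-\M(\rho)}_2^2\big).
\end{equation}

Call a function $a$ on $W$ \emph{doubly positive} if $a\ge0$ and $a$ is the Fourier transform of a probability distribution $\mu$ on $\widehat W$. This property passes to positive integer powers and to restrictions to subspaces. Let $W'\subset W$ be a subspace with annihilator $W'^\perp$. Fourier inversion and the triangle inequality give, for all $x$ and $y$,
\begin{equation}\label{eq:dp}
\mu(y+W'^\perp)\le\mu(W'^\perp)=\E_{W'}a,\qquad \sum_{x+W'}a\le\sum_{W'}a .
\end{equation}
In particular, $\E_{W'}a$ does not increase when $W'$ grows. We identify $V^n$ with its dual through the symplectic form. Then $b$ is doubly positive, as it is the transform of the symmetric distribution $\mu_\rho(y)=d^{-n}\Tr[\rho\, w(y)\rho\, w(y)^\dagger]$.

Every linear symplectic map $g$ is implemented by a Clifford unitary that sends $w(x)$ to $w(gx)$~\cite{Gross06}. These unitaries commute with convolution. For a subspace $W\subset V^n$, put $r(W)=\frac12\dim\big(W/(W\cap W^\perp)\big)$. A symplectic map brings $W$ to a \emph{normal form}, which labels all Weyl operators on $r(W)$ qudits together with the diagonal Weyl operators on $\dim(W\cap W^\perp)$ further qudits. If $L$ is maximal isotropic in $W$, the normal form involves $\dim L$ qudits. The reduced state on them has purity at most one, so $\sum_Wb\le|L|$. Therefore
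\begin{equation}\label{eq:unc}
\E_Wb\le|L|/|W|,\qquad |L|\ge|W|^{1/2}.
\end{equation}

We use two results from additive combinatorics. Below, $G$ is any vector space over $\Z_d$.

\begin{thm}[\bf Polynomial Freiman--Ruzsa theorem~{\cite[Theorems 1.1 and 1.3]{GGMT2}}]\label{thm:PFR}
There is $Q=Q(d)$ with the following properties.

(i) A nonempty set $A\subset G$ with $|A+A|\le K|A|$ is covered by at most $(2K)^Q$ cosets of a subspace of size at most $|A|$.

(ii) Let $Y_1,Y_2$ be independent copies of a $G$-valued variable $Y$, and let $\Delta=H(Y_1-Y_2)-H(Y)$. Then some subspace $U$ satisfies
\[
H(Y\bmod U)\le Q\Delta,\qquad \log|U|\le H(Y)+Q\Delta .
\]
\end{thm}

In~\cite{GGMT2}, part (ii) is a bound on the Ruzsa distance from $Y$ to the uniform distribution on $U$. Twice that distance equals $2H(Y\bmod U)+\log|U|-H(Y)$. This is at least $H(Y\bmod U)$ and at least $\log|U|-H(Y)$, which gives the form above.

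\begin{thm}[\bf Weighted Balog--Szemer\'edi--Gowers lemma~\cite{BG08}, {\cite[Lemma 1.4.1]{Tao15}}]\label{thm:BSG}
Let $\nu$ be a symmetric distribution on $G$ with $\norm{\nu*\nu}_2\ge\norm{\nu}_2/K$, where $K\ge2$. Then some set $A\subset G$ satisfies $|A+A|\le K^C|A|$, $|A|\le K^C\norm{\nu}_2^{-2}$, and $\nu(A)\ge K^{-C}$.
\end{thm}

\section{Projection gap}

\begin{Def}[\bf Projection gap]\label{def:PG}
The projection gap $PG(\rho)$ is the largest $\gamma\le1$ such that
\[
\Tr[\rho\Pi]\le\Tr[\M(\rho)\Pi]^{\gamma}
\]
for every stabilizer projection $\Pi\le P_\rho$.
\end{Def}

The gap is always positive. Indeed, $\Tr[\rho\Pi_\chi]=1$ forces $L\subset S$, which is impossible if $\Pi_\chi$ has smaller rank than $P_\rho$. Operationally, a measurement of $k$ further independent, commuting Weyl operators on the code $P_\rho$ gives each outcome with probability at most $d^{-k\,PG(\rho)}$.

If $\rho$ has zero mean, bringing $S$ to normal form gives
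\begin{equation}\label{eq:reduce}
\rho=\proj{0}^{\otimes\dim S}\otimes\rho',\qquad \rho_N=\proj{0}^{\otimes\dim S}\otimes\rho'_N,
\end{equation}
where $\M(\rho')$ is maximally mixed. A stabilizer projection below $P_\rho$ has $S\subset L\subset S^\perp$, so it factors in the same way. Hence $\rho$ and $\rho'$ have the same $PG$, $MG$, and $R$, and their iterates have the same distances to the mean state.

The next quantity records the balance between the size of a code and its weight.

\begin{Def}[\bf Projection profile]
For $m\ge1$, a state $\rho$, and a distribution $\nu$ on $G$, define
\[
\Lambda_m(\rho)=\min_\Pi\{\log\Tr\Pi-m\log\Tr[\rho\Pi]\},\qquad
\Lambda_m(\nu)=\min_F\{\log|F|-m\log\nu(F)\}.
\]
The minima run over all stabilizer projections and all flats, respectively.
\end{Def}

A flat $F\subset G_1\times G_2$ projects onto a flat $F_1\subset G_1$, and its fibres are flats of size $|F|/|F_1|$. If $F_2$ is the heaviest fibre, then $(\nu_1\otimes\nu_2)(F)\le\nu_1(F_1)\nu_2(F_2)$. Consequently
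\begin{equation}\label{eq:tensor}
\Lambda_m(\nu^{\otimes k})\ge k\,\Lambda_m(\nu).
\end{equation}
We will use this to remove additive errors.

\section{Convolution in classical DV systems}

A sum of $m$ independent samples from $\nu$ lies in a fixed translate of a flat $F$ with probability at least $\nu(F)^m$. Hence $H_\infty(\nu^{*m})\le\Lambda_m(\nu)$. This section proves the converse.

\begin{thm}[\bf Flats control concentration]\label{thm:walk}
There is $C_0=C_0(d)\ge1$ such that $\Lambda_m(\mu)\le C_0H_\infty(\mu^{*m})$ for every distribution $\mu$ on $G$ and every integer $m\ge1$.
\end{thm}

\subsection{Periodic pairs}

\begin{Def}[\bf Periodic pair]
A pair $(X,Y)$ of $G$-valued random variables is periodic if $(X,Y+X)$ has the same law as $(X,Y)$. For any pair, put $\kappa(X,Y)=I(X;Y)+I(X;Y+X)$.
\end{Def}

The model case has $X$ in a subspace, with $Y$ independent of $X$ and uniform on that subspace. The next two lemmas move a general pair toward this case.

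\begin{lem}[\bf Making a pair periodic]\label{lem:per}
For every pair $(X,Y)$ there is a periodic pair $(X,\widetilde Y)$ with
\[
I(X;\widetilde Y)\le d\,\kappa(X,Y),\qquad H(\widetilde Y|X)\le d\,H(Y|X)+\log d .
\]
\end{lem}

\begin{proof}
Let $Y_1,\dots,Y_{d-1}$ be conditionally independent copies of $Y$ given $X$. Let $u$ be independent and uniform on $\{0,\dots,d-1\}$, and set $\widetilde Y=\sum_iY_i+uX$. Periodicity and the entropy bound are immediate. For fixed $u$, the variable $\widetilde Y$ is a sum of $d-1$ terms of the form $Y_i$ or $Y_i+X$, which are independent given $X$. Thus $I(X;\widetilde Y)\le I(X;\widetilde Y|u)\le(d-1)\kappa(X,Y)$.
\end{proof}

For a sequence $X_1,\dots,X_\ell$, write $\TC=\sum_iH(X_i)-H(X_1,\dots,X_\ell)$ for its total correlation. If the sequence is exchangeable, put $e_j=I(X_\ell;X_1,\dots,X_j)$ for $0\le j<\ell$. Then
\begin{equation}\label{eq:ej}
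0=e_0\le e_1\le\dots\le e_{\ell-1},\qquad \sum_je_j=\TC .
\end{equation}
If the sequence has sum zero, then a partial sum over an index set $E$ is a function of $X_E$ and also of $X_{E^c}$. Hence
\begin{equation}\label{eq:partial}
H\Big(\sum_{i\in E}X_i\Big)\le I(X_E;X_{E^c})\le\TC .
\end{equation}

\begin{lem}[\bf Decorrelation]\label{lem:decor}
For each integer $J\ge1$ there is $B=B(J)$ with the following property. Let $(X,Y)$ be periodic, let $X$ have a symmetric law, and let $m\ge1$ be an integer. Put $\phi=I(X;Y)+H(Y)/m$. Then $X$ can be coupled with a $G$-valued variable $Y^*$ and a finite variable $Z$ so that
\[
I(X;Z)\le4\phi,\qquad \kappa(X,Y^*|Z)\le8\phi/J,\qquad H(Y^*)\le Bm\phi .
\]
Here $\kappa(X,Y^*|Z)$ is the average of $\kappa$ over the conditional laws given $Z$.
\end{lem}

\begin{proof}
A \emph{loop} is an exchangeable sequence with sum zero, each of whose terms has the law of $X$. Its \emph{rate} is its total correlation divided by its length. A random shuffle of identically distributed variables does not increase their total correlation, by concavity of entropy.

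Loops can be built by \emph{reflection}. Start with $\ell$ variables with the law of $X$, total correlation $T$, and sum $\Sigma$. Take a second copy of this sequence, conditionally independent given $\Sigma$. Negate the copy, join the two sequences, and shuffle. Since $X$ is symmetric, the result is a loop of length $2\ell$. Its total correlation is at most $2T+H(\Sigma)$.

For the first loop, let $Y_0$ have the law of $Y$. Given the past, draw $X_i$ from the law of $X$ conditioned on $Y=Y_{i-1}$, and put $Y_i=Y_{i-1}+X_i$. By periodicity, every $(X_i,Y_{i-1})$ has the law of $(X,Y)$. Thus $X_1,\dots,X_m$ have total correlation at most $mI(X;Y)$, and their sum $Y_m-Y_0$ has entropy at most $2H(Y)$. Reflection gives a loop of length $2m$ and rate at most $\phi$.

Now take any loop of length $\ell_0$ and rate at most $\phi$. Join $2^J$ independent copies and shuffle. This gives a loop of length $\ell=2^J\ell_0$, whose rate $\tau$ is no larger than before. If it has $e_{\ell-\ell_0}\le4\phi$, we stop. Otherwise
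\[
u:=\sum_{j\ge\ell-\ell_0}e_j>4\phi\ell_0 .
\]
The first $\ell-\ell_0$ terms have total correlation $\tau\ell-u$. By the chain rule, their mutual information with the other terms is at most $u$. By \eqref{eq:partial}, so is the entropy of their sum. Reflecting them gives a loop of length $2(\ell-\ell_0)$ and rate at most
\[
\frac{2\tau\ell-u}{2(\ell-\ell_0)}<\tau-\frac{(2\phi-\tau)\ell_0}{\ell-\ell_0}\le\tau-2^{-J}\phi .
\]
We repeat the procedure with this loop. Rates are nonnegative, so we stop within $2^J$ rounds. The final loop has length $\ell=2^J\ell_0\le B(J)m$, rate at most $\phi$, and $e_{\ell-\ell_0}\le4\phi$.

The $J$ differences $e_{\ell-a}-e_{\ell-2a}$, for $a=\ell_0,2\ell_0,\dots,2^{J-1}\ell_0$, add up to at most $4\phi$. Choose $a$ for which the difference is at most $4\phi/J$, and set
\[
X=X_\ell,\qquad Z=(X_1,\dots,X_{\ell-2a}),\qquad Y^*=X_{\ell-2a+1}+\dots+X_{\ell-a}.
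\]
Then $I(X;Z)=e_{\ell-2a}\le4\phi$, and \eqref{eq:partial} bounds $H(Y^*)$. The variable $Y^*$ is a function of $a$ terms other than $X$ and $Z$. Given $Z$, the variable $Y^*+X$ is a function of the remaining $a-1$ terms, because the loop has sum zero. By exchangeability, both $I(X;Y^*|Z)$ and $I(X;Y^*+X|Z)$ are at most $e_{\ell-a}-e_{\ell-2a}$.
\end{proof}

\subsection{Concentration on flats}

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
Let $\nu$ be the law of the difference of two independent samples from $\mu$. Write $\nu_U$ for its image in a quotient $G/U$. Choose constants in the order
\[
J=512d^2,\qquad B=B(J),\qquad \epsilon=\frac1{64d^2B+8},\qquad A=\max\{(3Q/\epsilon)^2,\;2(3+Q+32d)\},
\]
and put $\lambda=\epsilon/m$. The function $\Psi(x,y)=(\sqrt x+\sqrt y)^2$ is increasing and concave, and $x+y\le\Psi(x,y)\le2(x+y)$.

A \emph{configuration} is a subspace $U\subset G$ together with a periodic pair $(X,Y)$ in $G/U$. Its cost is
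\[
\mathcal L=D(X\|\nu_U)+\lambda\log|U|+A\,\Psi(k,\lambda h),\qquad k=I(X;Y),\quad h=H(Y|X).
\]
The minimum cost is attained, by compactness. Fix a minimizer, and let $\psi=\Psi(k,\lambda h)$.

We compare it with random configurations, whose expected cost cannot be smaller. Two rules govern these comparisons. Conditioning on a variable $Z$ raises the mean of the first term by $I(X;Z)$. By Jensen's inequality, the mean of the last term is at most its value at the mean arguments.

\emph{Step 1: the minimizer has small doubling.} Let $Y_1,Y_2$ be conditionally independent copies of $Y$ given $X$. Put $\Delta=H(Y_1-Y_2|X)-h$, so that $0\le\Delta\le h$. The pair $(X,Y_1-Y_2)$ is periodic, with parameters $k_-=I(X;Y_1-Y_2)$ and $h+\Delta$.

The pair $(X,Y_1)$ remains periodic after conditioning on $Y_1-Y_2$, because we can add $X$ to both copies. Its mean parameters are $k_+=I(X;Y_1|Y_1-Y_2)$ and $h-\Delta$. We have $k_-+k_+=I(X;Y_1,Y_2)\le2k$, and the conditioning costs $k_-\le2\psi$. Minimality gives
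\[
\Psi\big(k_-,\lambda(h+\Delta)\big)\ge\psi,\qquad \Psi\big(k_+,\lambda(h-\Delta)\big)\ge(1-2/A)\psi .
\]
Take square roots and add. Use $\sqrt{k_-}+\sqrt{k_+}\le2\sqrt k$, and $\sqrt{1+x}+\sqrt{1-x}\le2-x^2/4$ for $0\le x\le1$. If $h>0$, this yields
\[
(2-2/A)\sqrt\psi\le2\sqrt\psi-\frac{(\lambda\Delta)^2}{4(\lambda h)^{3/2}} .
\]
Since $\lambda h\le\psi$, we obtain $\lambda\Delta\le3\psi/\sqrt A$. This also holds if $h=0$. By the choice of $A$,
\begin{equation}\label{eq:small}
Q\Delta/m\le\psi .
\end{equation}

\emph{Step 2: the minimizer has $\psi<\log d$.} Suppose that $\psi\ge\log d$. Apply Theorem~\ref{thm:PFR}(ii) to the law of $Y$ given $X=x$, obtaining a subspace $U_x\subset G/U$. Let $X'$ be a conditionally independent copy of $X$ given $Y$. Since $(X',Y)$ has the law of $(X,Y)$,
\[
H(Y\bmod U_{X'}\,|\,X')\le Q\Delta,\qquad \E\log|U_{X'}|\le(1+Q)h .
\]
Moreover, $I(X;X')\le k$ and $I(X;Y|X')\le k$, while
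\[
I(X;Y+X|X')\le I(X;Y+X)+I(X,Y;X')=2k .
\]

Condition on $X'$, and reduce $X$ and $Y$ modulo $U_{X'}$. By data processing, the reduction increases neither $\kappa$ nor the relative entropy. Apply Lemma~\ref{lem:per} to each resulting pair. Then multiply its first variable by an independent random sign. This preserves periodicity and does not increase the mutual information. It does not increase the relative entropy either, since $\nu$ is symmetric.

We now have a random periodic pair whose first variable is symmetric. Its mutual information has mean at most $3dk$. The entropy of its second variable has mean at most $3dk+dQ\Delta+\log d$. By \eqref{eq:small}, the quantity $\phi$ of Lemma~\ref{lem:decor} satisfies
\[
\E\phi\le6dk+\frac{dQ\Delta+\log d}{m}\le8d\psi .
\]
Apply Lemma~\ref{lem:decor}, condition on its variable $Z$, and apply Lemma~\ref{lem:per} again. The result is a random configuration, whose subspace is the preimage of $U_{X'}$ in $G$. Its parameters $k',h'$ satisfy
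\[
\E k'\le\frac{64d^2\psi}{J}=\frac\psi8,\qquad
\lambda\,\E h'\le\lambda(8d^2Bm\psi+\log d)\le\frac\psi8 .
\]
As $\Psi(\psi/8,\psi/8)=\psi/2$, the last term of the cost has fallen by at least $A\psi/2$ on average. The first two terms have risen on average by at most
\[
k+4\,\E\phi+(1+Q)\lambda h\le(2+Q+32d)\psi<A\psi/2 .
\]
This contradicts minimality.

\emph{Step 3: the minimizer gives a flat.} By periodicity and Step 2,
\[
H(X)\le H(Y)+H(Y+X)=2(k+h)\le2\lambda^{-1}\log d .
\]
The mean of $-\log\nu_U(X)$ is $D(X\|\nu_U)+H(X)$. Hence some coset $F$ of $U$ satisfies
\[
\lambda\log|F|-\log\nu(F)\le\min\mathcal L+2\lambda^{-1}\log d .
\]
Some translate of $F$ has $\mu$-measure at least $\nu(F)$. Since $\lambda m\le1$, it follows that
\begin{equation}\label{eq:flat}
\lambda\Lambda_m(\mu)\le\min\mathcal L+2\lambda^{-1}\log d .
\end{equation}

\emph{Step 4: the minimum cost is small.} Put $h_0=H_\infty(\mu^{*m})$. Then $\nu^{*2m}(0)\ge\nu^{*m}(0)^2\ge e^{-4h_0}$. Condition $2m$ independent samples from $\nu$ to have sum zero. This gives an exchangeable sequence with
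\[
2mD(X_1\|\nu)+\TC=-\log\nu^{*2m}(0)\le4h_0 .
\]
Take $X=X_{2m}$ and $Y=X_1+\dots+X_m$. Then $Y+X$ is minus the sum of the other $m-1$ terms. Equations \eqref{eq:ej} and \eqref{eq:partial} give $\kappa(X,Y)\le2e_m\le8h_0/m$ and $H(Y)\le4h_0$. Lemma~\ref{lem:per} now provides a configuration with $U=0$ and cost at most $C(h_0+1)/m$.

By \eqref{eq:flat}, we have $\Lambda_m(\mu)\le C_0h_0+Cm^2$, with constants that depend only on $d$. Apply this to $\mu^{\otimes k}$, use \eqref{eq:tensor}, divide by $k$, and let $k\to\infty$.
\end{proof}

We also need a standard flattening estimate, in a form with no additive error.

\begin{lem}[\bf Flattening]\label{lem:flatten}
Let $\nu$ be a symmetric distribution on $G$, and let $\delta=H_2(\nu*\nu)-H_2(\nu)$. Then some flat $F$ satisfies $\nu(F)\ge e^{-C\delta}$ and $\log|F|\le H_2(\nu)+C\delta$.
\end{lem}

\begin{proof}
Apply Theorem~\ref{thm:BSG} with $K=2e^{\delta/2}$. Cover the resulting set using Theorem~\ref{thm:PFR}(i), and take the heaviest coset. This gives $\Lambda_3(\nu)\le H_2(\nu)+C(\delta+1)$. Tensor powers and \eqref{eq:tensor} improve the bound to $\Lambda_3(\nu)\le H_2(\nu)+C\delta$. Let $F$ attain $\Lambda_3(\nu)$. The bound on $|F|$ is immediate. The Cauchy--Schwarz inequality gives $\log|F|-2\log\nu(F)\ge H_2(\nu)$, and subtracting this gives the bound on $\nu(F)$.
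\end{proof}

\section{Entropy growth in DV quantum systems}

For real $p\ge1$, set
\[
\Phi(p)=n\log d-\log\sum_xb(x)^p .
\]
This function is nondecreasing and concave, and $\Phi(1)=H_2(\rho)\ge0$. The Weyl expansion and \eqref{eq:holder} give, for $N\ge1$,
\begin{equation}\label{eq:Phi}
H_2(\rho_N)\ge\Phi(N+1),\qquad H_\infty(\rho_N)\ge\Phi\big((N+1)/2\big).
\end{equation}

\begin{prop}[\bf Reaching the profile]\label{prop:reach}
For each $\epsilon\in(0,1)$ there is a positive integer $K_\epsilon$, depending only on $d$ and $\epsilon$, such that
\[
\Phi(K_\epsilon m)\ge(1-\epsilon)\Lambda_m(\rho),\qquad H_2(\nu^{*K_\epsilon m})\ge(1-\epsilon)\Lambda_m(\nu).
\]
This holds for every state $\rho$, every distribution $\nu$ on a vector space over $\Z_d$, and every integer $m\ge1$.
\end{prop}

\begin{proof}
Write $\Lambda=\Lambda_m(\rho)$, and let $K_\epsilon=2^{J+1}$, with $J$ to be chosen. We may assume that $\Phi(K_\epsilon m)\le\Lambda$. Then some $q=2^jm$ with $0\le j<J$ satisfies
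\[
\delta:=\Phi(4q)-\Phi(2q)\le\Lambda/J .
\]
Parseval's identity gives $H_2(\mu_\rho^{*q})=n\log d+\Phi(2q)$. Apply Lemma~\ref{lem:flatten} to $\mu_\rho^{*q}$, and write the resulting flat as $y+W^\perp$. By \eqref{eq:dp},
\[
\E_Wb^q\ge e^{-C\delta},\qquad \log\frac{d^n}{|W|}\le\Phi(2q)+C\delta .
\]

Let $L$ be maximal isotropic in $W$. Since $b^q\le b$, \eqref{eq:unc} gives $|W|/|L|\le e^{C\delta}$. Also,
\[
H_\infty(p_L^{*m})\le H_2(p_L^{*q})=-\log\E_Lb^q\le-\log\E_Wb^q\le C\delta .
\]
By Theorem~\ref{thm:walk}, some flat $F\subset\widehat L$ has $\log|F|-m\log p_L(F)\le C_0C\delta$. The stabilizer projection $\sum_{\chi\in F}\Pi_\chi$ has trace $|F|d^n/|L|$ and weight $p_L(F)$. Therefore
\[
\Lambda\le\Phi(2q)+(2+C_0)C\delta\le\Phi(K_\epsilon m)+(2+C_0)C\Lambda/J .
\]
Choosing $J\ge(2+C_0)C/\epsilon$ proves the first claim.

For the second claim, take $\rho=\sum_k\nu(k)\proj{k}$. Then $\Phi(p)=H_2(\nu^{*p})$ for integers $p$. Only diagonal Weyl operators contribute to the diagonal of a stabilizer projection $\Pi$, so this diagonal equals $\theta1_F$ for a flat $F$ and some $0<\theta\le1$. Thus $\Tr\Pi=\theta|F|$ and $\Tr[\rho\Pi]=\theta\nu(F)$. As $m\ge1$, this gives $\Lambda_m(\rho)\ge\Lambda_m(\nu)$.
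\end{proof}

\begin{thm}[\bf Law of entropy growth]\label{thm:growth}
For every $n$-qudit state $\rho$ and every $N\ge1$,
\[
c\,\Lambda_{N+1}(\rho)\le H_\infty(\boxtimes^N\rho)\le\Lambda_{N+1}(\rho).
\]
Moreover, $H_\infty(\boxtimes^N\rho)\ge(1-\epsilon)\Lambda_m(\rho)$ whenever $\epsilon\in(0,1)$ and $m$ is a positive integer with $N\ge2K_\epsilon m$.
\end{thm}

\begin{proof}
By \eqref{eq:stay}, the largest eigenvalue of $\rho_N$ is at least $\Tr[\rho\Pi]^{N+1}/\Tr\Pi$. This is the upper bound. The last claim follows from \eqref{eq:Phi} and Proposition~\ref{prop:reach}. For the lower bound, put $m=N+1\ge2$ and $K=K_{1/2}$. Concavity and $\Phi(1)\ge0$ give
\[
2H_\infty(\rho_N)\ge H_2(\rho_N)\ge\Phi(m)\ge\frac{m-1}{Km-1}\Phi(Km)\ge\frac{\Lambda_m(\rho)}{4K}.\qedhere
\]
\end{proof}

Since $H_\infty\le H_\alpha\le\frac{\alpha}{\alpha-1}H_\infty$, the theorem determines every R\'enyi entropy of order $\alpha>1$, up to a factor depending on $d$ and $\alpha$. It gives only a lower bound on the von Neumann entropy.

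\section{The central limit theorem}

\subsection{Rate of convergence}

Theorem~\ref{thm:growth} can bring the entropy deficit down to $\epsilon n\log d$. To go further, we use Theorem~\ref{thm:walk} a second time, now for a distribution on the Fourier side.

\begin{lem}[\bf Large values lie on small flats]\label{lem:large}
Let $a$ be doubly positive on $W$, and put $k=\log\sum_Wa$. Let $\nu$ be a distribution on $W$ with $\eta=\sum_x\nu(x)a(x)>0$. Then some flat $F\subset W$ satisfies $\log|F|\le C_1k$ and $\nu(F)\ge\eta^{C_1}$, where $C_1=6C_0$.
\end{lem}

\begin{proof}
Put $\beta=-\log\eta$. If $\beta=0$, take the subspace $F=\{a=1\}$. If $\beta\ge k$, a single point suffices, because $\max\nu\ge\eta e^{-k}\ge\eta^2$.

Otherwise let $m=\lceil k/\beta\rceil$, so that $k\le m\beta\le2k$. The distribution $\mu$ with transform $a$ satisfies $\mu\le e^k/|W|$ pointwise. By Jensen's inequality and Parseval's identity,
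\[
\eta^{2m}\le\sum_{\chi\in\widehat W}\mu(\chi)|\widehat\nu(\chi)|^{2m}\le e^k\norm{\nu^{*m}}_2^2 .
\]
Hence $H_\infty(\nu^{*m})\le k+2m\beta\le3m\beta$. Theorem~\ref{thm:walk} gives a flat with $\log|F|-m\log\nu(F)\le3C_0m\beta$, and both claims follow.
\end{proof}

\begin{thm}[\bf Central limit theorem via projection gap]\label{thm:CLT}
There is $c=c(d)>0$ with the following property. Let $\rho$ be a zero-mean $n$-qudit state, let $R$ be the rank of $\M(\rho)$, and put
\[
\delta_N=\min\big\{1,\,2e^{-c\,PG(\rho)N}\big\}\,D_2(\rho\|\M(\rho)).
\]
Then for every $N\ge1$,
\begin{equation}\label{eq:main}
(2-e^{\delta_N})\,\M(\rho)\le\boxtimes^N\rho\le e^{\delta_N}\M(\rho).
\end{equation}
In particular, $D_\alpha(\boxtimes^N\rho\|\M(\rho))\le\delta_N$ for all $\alpha\in[1,\infty]$. Furthermore, for all integers $0\le m\le N$,
\begin{equation}\label{eq:L2}
\norm{\boxtimes^N\rho-\M(\rho)}_2\le(1-MG(\rho))^{N-m}\sqrt{\frac{e^{\delta_m}-1}{R}} .
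\end{equation}
\end{thm}

By \eqref{eq:D2}, the case $m=0$ of \eqref{eq:L2} is exactly \eqref{eq:BGJ}, which in turn implies \eqref{eq:BGJc}.

\begin{proof}
By \eqref{eq:reduce}, we may assume that $\M(\rho)=I/d^n$. Then $D_2(\rho\|\M(\rho))=\log\sum_xb(x)$. Put $\gamma=PG(\rho)$ and $\epsilon=1/(2C_1)$.

We first find a power of $b$ whose sum is small on every subspace. An isotropic subspace $L$ satisfies $\E_Lb=\sum_\chi p_L(\chi)^2\le|L|^{-\gamma}$. For any subspace $W$, take $L$ maximal isotropic in $W$. By \eqref{eq:dp} and \eqref{eq:unc},
\begin{equation}\label{eq:spread}
\E_Wb\le\E_Lb\le|W|^{-\gamma/2}.
\end{equation}
Let $\mu_W$ be the distribution on $\widehat W$ with transform $b|_W$. Applying \eqref{eq:dp} and \eqref{eq:spread} to the subspaces of $W$ shows that $\mu_W(F)\le(|F|/|W|)^{\gamma/2}$ for every flat $F$. Thus $\Lambda_{\lceil2/\gamma\rceil}(\mu_W)=\log|W|$. Proposition~\ref{prop:reach} and Parseval's identity now give
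\begin{equation}\label{eq:hered}
\log\sum_Wb^q\le\epsilon\log|W|\quad\text{for every subspace }W,\qquad
q=2K_\epsilon\lceil2/\gamma\rceil\le6K_\epsilon/\gamma .
\end{equation}

Next put $a=b^q$ and $f_j(W)=\log\sum_Wa^j$ for $j\ge1$. We claim that, for every subspace $W$,
\begin{equation}\label{eq:decay}
f_j(W)\le(1-\epsilon)^{j-1}f_1(W).
\end{equation}
This is trivial for $j=1$. Assume it for $j$ and all subspaces. Apply Lemma~\ref{lem:large} on $W$, with $\nu$ proportional to $a^j$. Then $\log\eta=f_{j+1}(W)-f_j(W)$. We obtain a flat $F=x+W'$ with $\log|W'|\le C_1f_1(W)$, so \eqref{eq:hered} gives $f_1(W')\le f_1(W)/2$. The second inequality in \eqref{eq:dp} gives
\[
f_j(W')-f_j(W)\ge\log\nu(F)\ge C_1\big(f_{j+1}(W)-f_j(W)\big).
\]
Rearranging, and using the induction hypothesis for $W$ and $W'$, we find
\[
f_{j+1}(W)\le(1-2\epsilon)f_j(W)+2\epsilon f_j(W')\le(1-\epsilon)^jf_1(W).
\]
This proves \eqref{eq:decay}.

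For real $p\ge q$, apply \eqref{eq:decay} with $W=V^n$ and $j=\lfloor p/q\rfloor$. For $1\le p<q$, use $b^p\le b$. As $(1-\epsilon)^{-2}\le2$, in both cases
\begin{equation}\label{eq:moments}
\log\sum_xb(x)^p\le\min\{1,2e^{-\epsilon p/q}\}\log\sum_xb(x).
\end{equation}
Take $c=\epsilon/(12K_\epsilon)$. Equations \eqref{eq:holder} and \eqref{eq:moments} give
\[
\norm{d^n\rho_N-I}_\infty\le\sum_{x\ne0}b(x)^{(N+1)/2}\le e^{\delta_N}-1,
\]
which is \eqref{eq:main}. Since $b(x)\le(1-MG(\rho))^2$ for $x\neq0$, they also give
\[
d^n\norm{\rho_N-\M(\rho)}_2^2\le(1-MG(\rho))^{2(N-m)}\sum_{x\ne0}b(x)^{m+1}\le(1-MG(\rho))^{2(N-m)}(e^{\delta_m}-1).\qedhere
\]
\end{proof}

Let $T_\alpha(\rho)$ be the least number $N+1$ of copies for which $D_\alpha(\boxtimes^N\rho\|\M(\rho))\le1/2$.

\begin{cor}[\bf Number of copies]\label{cor:time}
For every zero-mean $n$-qudit state $\rho$ and every $\alpha\in[2,\infty]$,
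\[
\frac1{4PG(\rho)}<T_\alpha(\rho)\le\frac{C\log(2n)}{PG(\rho)} .
\]
\end{cor}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:CLT} and $D_2(\rho\|\M(\rho))\le n\log d$. The lower bound is trivial if $\gamma=PG(\rho)$ equals $1$. Otherwise, reduce to $\M(\rho)=I/d^n$, and choose $\Pi$ with $L\ne0$ and $\Tr[\rho\Pi]=|L|^{-\gamma}$. By \eqref{eq:stay} and the Cauchy--Schwarz inequality,
\[
D_2(\rho_N\|\M(\rho))\ge\log\frac{d^n\Tr[\rho_N\Pi']^2}{\Tr\Pi'}\ge\big(1-2(N+1)\gamma\big)\log|L| .
\]
If $N+1\le1/(4\gamma)$, this is at least $\frac12\log d>\frac12$.
\end{proof}

\subsection{Examples: local and global noise}

Two families show that these bounds are sharp. Both have mean state $I/d^n$.

First let $\rho=\sigma^{\otimes n}$, where $\sigma=\theta\proj0+(1-\theta)I/d$ and $\frac12\le\theta<1$. The heaviest rank-one projection for $\sigma$ is $\proj0$, so $\gamma=PG(\sigma)\asymp1-\theta$. Equations \eqref{eq:spread} and \eqref{eq:tensor}, with $m=2/\gamma$, give
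\[
\Tr[\rho\Pi_\chi]^2\le\E_Lb=\mu_\sigma^{\otimes n}(L^\perp)\le|L|^{-\gamma/2}.
\]
Hence $\gamma/4\le PG(\rho)\le\gamma$. Direct computation gives $D_2(\rho\|\M(\rho))\asymp n$ and
\[
D_\infty(\rho_N\|\M(\rho))=n\log\big(1+(d-1)\theta^{N+1}\big).
\]
So the rate and the prefactor in Theorem~\ref{thm:CLT} are both optimal, up to constants.

Second, let $\rho=\frac12\proj0^{\otimes n}+\frac12I/d^n$. Every stabilizer projection other than $I$ has weight at most $4/7$, while $\proj0^{\otimes n}$ has weight at least $1/2$. Hence $PG(\rho)\asymp1/n$. Again $D_2(\rho\|\M(\rho))\asymp n$, but now
\[
D_\infty(\rho_N\|\M(\rho))=\log\big(1+(d^n-1)2^{-N-1}\big).
\]
Since $MG(\rho)=1/2$, the magic gap cannot replace the projection gap in the definition of $\delta_N$. Table~\ref{tab:ex} compares the two families.

\begin{table}[htbp]
\begin{tabular}{|l|c|c|}
\hline
 & Local noise & Global noise\\
\hline
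Magic gap & $1-\theta$ & $1/2$\\
Projection gap & $\asymp 1-\theta$ & $\asymp 1/n$\\
Copies required by the bound \eqref{eq:BGJc} & $\asymp n/(1-\theta)$ & $\asymp n$\\
True number of copies $T_\infty$ & $\asymp\log(2n)/(1-\theta)$ & $\asymp n$\\
Side of Corollary~\ref{cor:time} attained & upper & lower\\
\hline
\end{tabular}
\caption{\label{tab:ex}The two gaps and the number of copies needed for convergence.}
\end{table}

\subsection{Reduction to stabilizer measurements}

For a maximal isotropic subspace $L\subset V^n$, let $\mathcal P_L(\cdot)=\sum_\chi\Pi_\chi(\cdot)\Pi_\chi$ be the dephasing in the corresponding stabilizer basis. It keeps exactly the Weyl coefficients in $L$. Thus $\norm{\mathcal P_L(\rho_N-\M(\rho))}_2$ is the $\ell_2$ distance between the law of the classical sum $\sum_ic_i\chi_i$ and its limit.

\begin{thm}[\bf Central limit theorem via stabilizer measurements]\label{thm:meas}
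For every zero-mean $n$-qudit state $\rho$, every $N\ge0$, and every integer $j\ge C\log(2n)$,
\[
d^{-3}\norm{\boxtimes^{N+j}\rho-\M(\rho)}_2\le\max_L\norm{\mathcal P_L(\boxtimes^N\rho-\M(\rho))}_2\le\norm{\boxtimes^N\rho-\M(\rho)}_2 .
\]
\end{thm}

The proof collects Weyl operators with large expectation into commuting families. King, Gosset, Kothari, and Babbush studied this problem for qubits as a fractional coloring problem~\cite{KGKB25}. Their conjectured quadratic bound was disproved in~\cite{SLH26}.

\begin{lem}[\bf Shrinking the noncommuting part]\label{lem:shrink}
There is $C_2=C_2(d)\ge1$ with the following property. Let $\nu$ be a distribution on a subspace $W\subset V^n$, with $\eta=\sum_x\nu(x)b(x)>0$. Then some subspace $W'\subset W$ satisfies
\[
\nu(W')\ge\eta^{C_2},\qquad r(W')-2\le\tfrac34\big(r(W)-2\big).
\]
\end{lem}

\begin{proof}
Put $r=r(W)$, $\beta=-\log\eta$, and $K=K_{1/5}$. Let $\bar\nu$ be the image of $\nu$ in $W/(W\cap W^\perp)$, a space with $d^{2r}$ points. The operator $O=\sum_x\nu(x)\Xi_\rho(x)w(x)$ satisfies $\Tr[\rho O]=\eta$.

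When $W$ is in normal form, $O$ is block diagonal. Each block is a combination of Weyl operators on $r$ qudits, whose coefficients are bounded in modulus by $\bar\nu$. Some block $O'$ has norm at least $\eta$. Expanding the trace gives, for every integer $p\ge1$,
\[
\eta^{2p}\le\Tr\big[(O'O'^\dagger)^p\big]\le d^r\norm{\bar\nu^{*p}}_2^2 .
\]
Take $p=Km$. Proposition~\ref{prop:reach} shows that $\Lambda_m(\bar\nu)\le\frac32r\log d$ for every integer $m\ge1$ with $10Km\beta\le r\log d$.

We deduce that some flat $F$ has $\dim F\le\frac32r$ and $\bar\nu(F)\ge e^{-30K\beta}$. If $\beta=0$, this follows by letting $m\to\infty$, since there are finitely many flats. Otherwise put $m=\lfloor r\log d/(10K\beta)\rfloor$. If $m\ge1$, then $m\ge r\log d/(20K\beta)$, and a flat attaining $\Lambda_m(\bar\nu)$ works. If $m=0$, a single point has mass at least $d^{-2r}\ge e^{-20K\beta}$.

Let $W'$ be the preimage in $W$ of the linear span of $F$. Then $2r(W')\le\frac32r+1$. This proves the lemma with $C_2=30K$.
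\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meas}]
The second inequality holds because $\mathcal P_L$ is an orthogonal projection in $L_2$. For the first, we show that every function $v\ge0$ on $V^n$ satisfies
\begin{equation}\label{eq:weights}
\sum_xv(x)b(x)^j\le d^6\max_L\sum_{x\in L}v(x)\qquad\text{for }j\ge4C_2\log(2n).
\end{equation}
We may assume that the maximum equals $1$. Put $g_j(W)=\log\sum_Wvb^j$, with $b^0=1$. We claim that, for all subspaces $W$ and all $j\ge0$,
\[
g_j(W)\le\Big[2+\Big(1-\frac1{4C_2}\Big)^j\big(r(W)-2\big)\Big]\,2\log d .
\]
For $j=0$, note that each of the $d^{2r(W)}$ cosets of $W\cap W^\perp$ in $W$ lies in an isotropic subspace. For the inductive step, we may assume that $g_{j+1}(W)>-\infty$. Apply Lemma~\ref{lem:shrink} with $\nu$ proportional to $vb^j$ on $W$. It gives
\[
g_{j+1}(W)\le\Big(1-\frac1{C_2}\Big)g_j(W)+\frac1{C_2}g_j(W').
\]
The induction hypothesis and the bound on $r(W')$ prove the claim for $j+1$. Taking $W=V^n$ gives \eqref{eq:weights}.

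Now let $v=|\Xi_{\rho_N}-\Xi_{\M(\rho)}|^2$. Since $\rho$ has zero mean, $v$ vanishes on $S$, and it equals $|\Xi_{\rho_N}|^2$ elsewhere. By the inequality of arithmetic and geometric means,
\[
d^n\norm{\rho_{N+j}-\M(\rho)}_2^2=\sum_xv(s^jx)\prod_{i=0}^{j-1}b(s^itx)\le\max_{0\le i<j}\sum_xv(s^jx)\,b(s^itx)^j .
\]
Change variables and apply \eqref{eq:weights}. Every $L$ is invariant under nonzero scalars, so the right side is at most
\[
d^6\max_L\sum_Lv=d^{6+n}\max_L\norm{\mathcal P_L(\rho_N-\M(\rho))}_2^2 .\qedhere
\]
\end{proof}

\section{Some open problems}

Several questions remain.
\begin{enumerate}
\item Our constants deteriorate very quickly with $d$, mainly through Lemma~\ref{lem:decor}. What is their true dependence on $d$, and does the multiplicative order of $s$ play a role?

\item Can the delay $C\log(2n)$ in Theorem~\ref{thm:meas} be replaced by a constant that depends only on $d$?

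\item Does the projection gap of $\sigma$ control the hypercontractivity of the iterated channel $\rho\mapsto\rho\boxtimes\sigma$ on arbitrary inputs, uniformly in $n$?
\end{enumerate}

\end{document}
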